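# Universality of Maximum Entropy Relaxation for Markov Random Fields

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Maximum entropy relaxation (MER) estimates the marginals of a Markov random field by iterating a multilinear operator whose coefficients are the local characteristics of the field. These must satisfy stringent consistency conditions, and we ask what the conditions imply about the iteration. On any connected graph with at least three vertices, every operator of this form with positive coefficients, consistent or not, is shown to arise from a pairwise Gibbs field on the same graph once labels are split into sublabels. It is exactly the restriction of that field's MER operator to a globally attracting set. In particular, MER can be chaotic on a path with three vertices. With two labels, and extra vertices in place of sublabels, a suitable sequence of MER updates on an Ising field of degree at most three approximates any continuous self-map of a cube. Hence single-vertex updates need not decrease any continuous free energy, and finding an approximate fixed point is PPAD-complete even with bounded parameters and a fixed tolerance.**

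## I. Introduction

Maximum entropy relaxation (MER), introduced by Pelkowitz [1], is a method for estimating the *a posteriori* label probabilities of a Markov random field (MRF). Each vertex treats its neighbors as independent, with their current estimated marginals, and averages its own conditional distribution accordingly. The same equations appear in physics as hard-spin mean field theory [2], and in machine learning as the factorized neighbors algorithm [3].

The iteration makes sense for any table of conditional probabilities. Most tables, however, are not the local characteristics of any joint distribution [4]. Pelkowitz warns of this immediately after proposing a hand-built table for edge detection. The warning suggests a question that does not appear to have been asked: *what can the iteration do with an inconsistent table that it cannot do with a genuine field?*

For related algorithms, consistency matters a great deal. Single-vertex updates of the naive mean field method decrease a free energy. Fixed points of belief propagation are stationary points of the Bethe free energy [5], and Shin [6] used this to find approximate fixed points in polynomial time for binary pairwise fields with bounded degrees and parameters. Rosen-Zvi, Jordan, and Yuille [3] place MER one level below belief propagation in a common hierarchy. On 1000 strongly coupled test problems they found that it failed to converge 5 times, against 712 for belief propagation. They also gave a nonnegative functional that vanishes at its fixed points, though it need not decrease along the iteration. A hard-spin free energy has been computed for a particular lattice model [7]. Inconsistent tables have been studied as dependency networks [8], and Lowd [9] converts them into MRF's, approximately in the inconsistent case. We know of no earlier description of the dynamics that MER can have on a genuine field.

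This paper gives two answers to the question. The first keeps the graph and splits the labels into sublabels. On a connected graph with at least three vertices, every positive table is then reproduced exactly by a genuine field. If every vertex has at least two neighbors, the true joint law of the original labels can also be any prescribed Gibbs field. For fixed degree and number of labels, the number of sublabels is polynomial in the reciprocal of the smallest conditional probability, and polynomial growth is necessary in the worst case. In form, the result resembles Smale's embedding of arbitrary dynamics in an attracting simplex of a competitive system [10].

The second answer keeps two labels and enlarges the graph. Symmetric threshold networks can evaluate acyclic circuits by using geometrically decreasing weights [11], a device that we borrow. They can also imitate convergent asymmetric networks [12], but their energy function forces sequential updates to stop. We show that under MER a triangle can carry a signal from a weak coupling back to a strong one, so that the computation need never stop.

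Section II fixes the notation. Section III derives the first result and discusses two examples. Section IV treats binary labels. The proofs of two lemmas are given in the appendixes.

## II. Notation and Basic Definitions

Let $G$ be a simple graph with vertices $1,\dots,N$. The set of neighbors of $n$ is $B(n)$, its size is $M(n)$, and $M\ge2$ is an upper bound for all $M(n)$. The label $x(n)$ lies in a set $S$ with $K\ge2$ elements. We write $X$ for a global configuration and $Z$ for a configuration of $B(n)$.

A *table* $A$ assigns a probability vector $A(n,\cdot\,;Z)$ on $S$ to every $n$ and $Z$. It acts on families $q$ of probability vectors, one for each vertex, by

$$(T_Aq)(n,j)=\sum_Z A(n,j;Z)\prod_{m\in B(n)}q(m,Z(m)).\tag{1}$$

To *update* the vertex $n$ is to replace $q(n)$ by $(T_Aq)(n)$, leaving the other vectors unchanged.

A *Gibbs field* $P$ is a strictly positive MRF on $G$. It is *pairwise* if it is a product of vertex and edge factors. We use the same letter for its table of local characteristics, $P(n,j;Z)=P\{x(n)=j\mid Z\}$. Observations enter through likelihoods $\ell(n,j)\ge0$, not all zero at any vertex. For any table, put

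$$A^\ell(n,j;Z)=\frac{\ell(n,j)A(n,j;Z)}{\sum_k\ell(n,k)A(n,k;Z)}.\tag{2}$$

MER iterates the operator of $P^\ell$. When the likelihoods are positive, $P^\ell$ is the table of the posterior field, so they can be absorbed into $P$. We take $\ell\equiv1$ unless likelihoods are mentioned.

A *refinement* of $P$ is a Gibbs field $P^*$ on the same graph, with labels $(x(n),s(n))$, under which $X$ has law $P$. The *sublabel* $s(n)$ lies in a finite set and does not affect the likelihoods. A refinement therefore leaves the posterior law of $X$ unchanged. Its MER operator is denoted by $T^*$.

Given estimates $p$ for the refined labels, let $\bar p$ be obtained by summing out the sublabels. Given $q$, let $q^+$ divide each $q(n,j)$ equally among the sublabels. Vectors of the form $q^+$ are called *balanced*. We say that $P^*$ *realizes* $A$ if

$$T^*(q^+)=(T_Aq)^+\quad\text{for all }q,\tag{3}$$

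and if every orbit $p_{t+1}=T^*p_t$ satisfies

$$\|p_t-(\bar p_t)^+\|=O(2^{-t})\tag{4}$$

uniformly in $p_0$. In that case $\bar p_{t+1}=T_A\bar p_t+O(2^{-t})$. Moreover, the fixed and periodic points of $T^*$ are exactly the vectors $q^+$ with $q$ fixed or periodic for $T_A$.

## III. Derivation of the Refined Field

Our goal is the following theorem.

*Theorem 1:* Let $P$ be a Gibbs field and $A$ a table on $G$, with all coefficients of both tables at least $\eta>0$. Suppose that the tables agree at every vertex having fewer than two neighbors.

(a) Some refinement of $P$ realizes $A$ and has at most $\eta^{-\kappa}$ sublabels per vertex, where $\kappa$ depends only on $K$ and $M$.

(b) For every $\varepsilon>0$ there is a single refinement of $P$ that, for every $\ell$, realizes a table whose coefficients are within $\varepsilon$ of those of $A^\ell$.

In both cases the refinement is pairwise if $P$ is.

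The idea is to let each vertex send random digits to its neighbors over noisy channels. In the true field, two received copies of a digit often coincide. Under the product estimate in (1), they rarely do. The vertex takes the missing coincidences as evidence about its own label, and we can choose what this evidence says.

The first step is to define the channels. Fix an integer $L\ge M$. A *channel* $g$ with center $n$ adds a digit $u(g)\in\mathbb Z_L$ to the sublabel of $n$, and a digit $u(g,m)\in\mathbb Z_L$ to the sublabel of each $m\in B(n)$. Given $X$, different channels are independent and $u(g)$ is uniform. Given also $u(g)$, the digits $u(g,m)$ are independent, with probabilities

$$\frac{1-\theta_m}{L}+\theta_m\mathbf 1\{u(g,m)=u(g)\},\qquad \theta_m=\theta_{g,m}(x(n),x(m))\in\Big[0,\frac1{4M}\Big].\tag{5}$$

Each factor (5) is positive and belongs to one edge. Any finite set of channels therefore defines a refinement, which is pairwise if $P$ is. The sublabel sets can be made equal, if desired, by adding independent uniform digits.

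Now fix the refined labels of the neighbors of $n$ and sum over the sublabel of $n$. A channel centered at a neighbor contributes the factor one. A channel centered at $n$ contributes, up to a constant,

$$W_g(j)=\frac1L\sum_{u\in\mathbb Z_L}\prod_{m\in B(n)}\big[1-\theta_m+L\theta_m\mathbf 1\{u(g,m)=u\}\big],\tag{6}$$

where $\theta_m=\theta_{g,m}(j,Z(m))$. The conditional probability that $x(n)=j$ is thus the ratio in

$$\hat A(n,j;Z)=E\left[\frac{P^\ell(n,j;Z)\prod_gW_g(j)}{\sum_kP^\ell(n,k;Z)\prod_gW_g(k)}\right].\tag{7}$$

Here the products are over channels centered at $n$, and $E$ averages over independent uniform digits $u(g,m)$.

*Lemma 1:* For every $\ell$, the refinement defined by any finite set of channels realizes $\hat A$.

The proof is in Appendix A. It also shows that the balanced vectors remain attracting under sequential or damped updating.

The second step is to control the product in (7). Say that $g$ has a *collision* if two of its digits $u(g,m)$ are equal. When there is no collision, at most one indicator in each summand of (6) is nonzero, so

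$$W_g(j)=\Big(1+\sum_m\frac{\theta_m}{1-\theta_m}\Big)\prod_m(1-\theta_m).\tag{8}$$

If $k$ of the $\theta_m$ equal $\alpha/(1+\alpha)$ and the rest vanish, the logarithm of (8) is

$$\phi(\alpha,k)=\log(1+k\alpha)-k\log(1+\alpha).$$

This is zero for $k=0,1$, which is why two neighbors are needed.

*Lemma 2:* For $2\le d\le M$ there are $\tau>0$ and continuous functions $\alpha_1,\dots,\alpha_{d-1}$ from $[0,\tau]$ to $(0,1/(4M))$ such that

$$\sum_i\phi(\alpha_i(\lambda),k)=\sum_i\phi(\alpha_i(0),k)-\lambda\mathbf 1\{k=d\},\qquad k=0,\dots,d.\tag{9}$$

*Proof:* Only $k=2,\dots,d$ need be considered. The Jacobian of these $d-1$ sums with respect to the $\alpha_i$ has entries

$$-\frac{k(k-1)}{1+\alpha_i}\cdot\frac1{k+1/\alpha_i}.$$

Up to nonzero row and column factors this is a Cauchy matrix, so it is nonsingular when the $\alpha_i$ are distinct and positive. Choose distinct $\alpha_i(0)\in(0,1/(4M))$ and apply the inverse function theorem. ∎

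The third step is to assemble the channels and compensate for collisions.

*Proof of Theorem 1:* By (7), the table $\hat A$ at $n$ depends only on the channels centered at $n$. We can therefore treat the vertices separately. A vertex with fewer than two neighbors needs no channels.

Suppose that $d=M(n)\ge2$. Note that $\eta\le1/2$, and put

$$R=64M\log(1/\eta),\qquad \omega=\lceil R/\tau\rceil .$$

Introduce a parameter $\lambda(j,z)\in[0,R]$ for each $j\in S$ and $z\in S^{B(n)}$. For each $z$ and each $i\le d-1$, install $\omega$ channels centered at $n$ with

$$\theta_{g,m}(j,j')=\frac{\alpha}{1+\alpha}\mathbf 1\{j'=z(m)\},\qquad \alpha=\alpha_i\big(\lambda(j,z)/\omega\big).$$

Their number is $r=K^d(d-1)\omega\le\kappa_1R$, where $\kappa_1\ge1$ depends only on $K$ and $M$.

Apply (9) for each $z$, with $k$ the number of places where $Z$ agrees with $z$. Summing gives

$$\sum_g\log W_g(j)=\gamma(Z)-\lambda(j,Z)+\xi(j),\tag{10}$$

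where $\gamma(Z)$ does not depend on $j$, and $\xi(j)$ is the correction due to collisions.

For part (b), take

$$\lambda(j,Z)=\log\frac{P(n,j;Z)}{\eta A(n,j;Z)}\in[0,R].$$

In the absence of collisions, the ratio in (7) is then exactly $A^\ell(n,j;Z)$, whatever $\ell$ may be. Each channel has a collision with probability at most $M^2/L$. It suffices to take $L\ge rM^2/\varepsilon$ at every vertex.

For part (a), take instead $L=\lceil(32\kappa_1M^3)^2\rceil$, which does not depend on $\eta$. Each bracket in (6) lies between $1/2$ and $L$, so $|\log W_g(j)|\le M\log L$ with or without a collision. If $\nu$ channels have collisions, it follows that

$$|\xi(j)|\le\Delta:=2M\nu\log L\quad\text{for all }j.$$

Collisions in different channels are independent. Hence

$$E\,e^{\Delta/(4M)}=E\,L^{\nu/2}\le(1+M^2L^{-1/2})^r\le e^{R/(32M)}.$$

By Markov's inequality, the event $\Delta>R/4$ has probability at most $e^{-R/(32M)}=\eta^2$. Suppose that $\lambda(j,Z)=R$ and $\lambda(k,Z)=0$ for two labels $j,k$. Keeping only the $k$th term in the denominator of (7), we obtain

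$$\hat A(n,j;Z)\le\eta^2+\eta^{-1}e^{-R/2}<\eta.\tag{11}$$

The coefficients $\hat A$ depend continuously on $\lambda$. Consider the map $\lambda\mapsto\lambda+\hat A-A$, with every coordinate then truncated to $[0,R]$. By Brouwer's theorem it has a fixed point. Suppose that, at this point, the probability vectors $\hat A(n,\cdot\,;Z)$ and $A(n,\cdot\,;Z)$ differ for some $Z$. Then $\hat A>A$ at some label $j$ and $\hat A<A$ at some label $k$. The fixed point condition forces $\lambda(j,Z)=R$ and $\lambda(k,Z)=0$. Now (11) contradicts $\hat A(n,j;Z)>A(n,j;Z)\ge\eta$. Thus $\hat A=A$, and Lemma 1 applies.

Finally, a vertex carries at most $(M+1)\kappa_1R$ digits. It therefore has at most $\eta^{-\kappa}$ sublabels, with $\kappa=64M(M+1)\kappa_1\log L$. ∎

*Corollary 1:* If $G$ is connected and $N\ge3$, every positive table on $G$ is realized by a pairwise Gibbs field on $G$.

*Proof:* No two leaves are adjacent. Define $P$ by giving the nonleaves independent uniform labels, and drawing each leaf's label from $A$ given the label of its neighbor. This field is pairwise and agrees with $A$ at the leaves. If the coefficients of $A$ are at least $\eta$, those of $P$ are at least $\eta^M/K\ge\eta^{M+1}$. Apply Theorem 1(a). ∎

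*Corollary 2:* Suppose that every vertex has at least two neighbors. For every Gibbs field $P$ and every positive $q$, there is a refinement of $P$ for which $\bar p_t\to q$ from every starting point.

*Proof:* Take $A(n,j;Z)=q(n,j)$. ∎

Thus a change of description that leaves the labeling problem intact can make MER converge to any positive answer.

The hypotheses of Corollary 1 are needed. Take $K=2$, an edge $\{1,2\}$, and the familiar inconsistent rules [9] under which vertex 1 copies vertex 2 while vertex 2 negates vertex 1. Let each rule err with probability $\eta<1/2$.

If $N=2$, the action of $T_A^2$ on $q(1)$ has the eigenvalue $-(1-2\eta)^2$. For a Gibbs field, the corresponding operator is a conditional expectation composed with its adjoint, and has no negative eigenvalue. So (3) is impossible.

For any $N$, suppose that (3) holds with at most $C$ sublabels per vertex. Taking point masses for $q$ shows that $A(n,j;Z)$ is an equally weighted average of at most $C^M$ conditional probabilities under $P^*$. Each rule is therefore violated with $P^*$-probability at most $C^M\eta$. Every configuration violates one of the two rules, so

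$$C\ge(2\eta)^{-1/M}.\tag{12}$$

The bound in Theorem 1(a) is thus best possible apart from its exponent. With $\eta=0$, the same argument shows that positivity cannot be dropped.

*Example 1:* Let $G$ be the path with three vertices, and let $S=\{0,1\}^6$. Each end copies the label of the center. The center obtains its $i$th bit by applying a Boolean function to the $(i-1)$th bits of the two ends, with indices modulo 6. The function is XOR for $i=1$, OR for $i=2,3,4,5$, and AND for $i=6$. Make this table positive by mixing it with the uniform table, with weight $\varepsilon$.

Let $w$ be the estimated probability that the sixth bit of the center is one. Twelve iterations replace $w$ by $f_\varepsilon(w)$, where $f_\varepsilon$ tends uniformly, as $\varepsilon\to0$, to

$$f(w)=\big[1-(1-2w(1-w))^{16}\big]^2.$$

With $a=2^{-11}$ we have

$$f(a)=f(1-a)\le(32a)^2<a,\qquad f(1/2)>1-2^{-15}>1-a.$$

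For small $\varepsilon$, the images of $[a,1/2]$ and $[1/2,1-a]$ under $f_\varepsilon$ therefore both cover $[a,1-a]$. An interval map with this property has topological entropy at least $\log2$ [13]. Since $f_\varepsilon$ is a factor of $T_A^{12}$, Corollary 1 gives a Gibbs field on three vertices whose MER operator has entropy at least $(\log2)/12$. This chaos occurs on a tree and without observations, so it does not come from a conflict between the data and the prior.

*Example 2:* The edge detector proposed in [1] uses nine labels on the eight-neighbor lattice. All but 9, or all but 57, of the $9^8$ neighborhood configurations are "don't care" configurations, which share one conditional distribution.

No Gibbs field has such a table at an interior vertex, unless the table is constant there. Indeed, cliques of this lattice have at most four vertices. By the Hammersley–Clifford theorem [4], each log odds, minus its "don't care" value, is a sum of functions of at most three neighbors each. A nonzero sum of this kind on $S^8$ is nonzero at no fewer than $K^{8-3}=59\,049$ points [14, Claim 2.7].

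Nevertheless, if the table is positive, Theorem 1(b) supplies one Gibbs field on the same lattice whose MER operator reproduces its coefficients to any given accuracy, for all images at once.

## IV. Universality with Two Labels

In this section $S=\{0,1\}$, and the fields are *Ising fields*,

$$P\{X\}\propto\exp\Big[\sum_nh(n)x(n)+\sum_{\{n,m\}}J(n,m)x(n)x(m)\Big],$$

where the second sum is over edges. The estimate at a vertex is one number $p(n)$, the probability of label 1. We use the name of a vertex for its label in a potential, and for its estimate in an update equation. Distances are in the maximum norm.

*Theorem 2:* Let $f:[0,1]^k\to[0,1]^k$ be continuous and let $\varepsilon>0$. There are an Ising field of degree at most three, $k$ terminal vertices, and a finite sequence of single-vertex MER updates with the following property. From any estimates whose terminal values are $w$, the sequence produces terminal values within $\varepsilon$ of $f(w)$.

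We begin with a triangle $a,b,c$, in which $a$ has one further neighbor $w$. Its updates will be made to approach

$$\begin{aligned}
a&\leftarrow(1-b)\,[c+(1-c)w/9],\\
b&\leftarrow(1-a)\,[c+(1-c)/9],\\
c&\leftarrow ab.
\end{aligned}\tag{13}$$

The vertices $a$ and $b$ exclude each other, while $c$ takes label 1 only when both do. In the true field $c$ is almost never 1. MER nevertheless assigns it the probability $ab$, and this spurious probability records $w$.

*Lemma 3:* For fixed $w\in[0,1]$, repeated sweeps of (13), in the order shown, converge to a limit independent of the initial values. The convergence is uniform in $w$ and in the initial values. The limit $\psi(w)$ of $c$ is continuous and one-to-one, and $0<\psi(1)<1$.

*Proof:* After one sweep $b\le1-a$, so $c\le1/4$. After the second, $a,b\le1/3$ and $c\le1/9$. After the third, the state lies in $Q=[0,1/4]^2\times[0,1/9]$, which each update preserves.

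On $Q$ both brackets in (13) are at most $1/4$. Suppose that two states in $Q$ differ by at most $e$ in the norm $\max(|a|,|b|,3|c|/2)$. An update of $a$ or $b$ leaves a difference of at most $e/4+2e/3=11e/12$ in that coordinate. An update of $c$ leaves a weighted difference of at most $3e/4$. A sweep is therefore a contraction, uniformly in $w$. This proves convergence and continuity.

At the fixed point,

$$c=a(1-a)[c+(1-c)/9],\qquad a\le1/4.$$

Thus $c$ determines $a$. The second line of (13) then determines $b$, and the first determines $w$. So $\psi$ is one-to-one. For $w=0$ the fixed point is $(0,1/9,0)$, and hence $0<\psi(1)\le1/9$. ∎

We also need an approximation theorem stated by von Neumann and proved by Jewett [15]. A short proof is included in Appendix B.

*Lemma 4:* Fix $c_0\in(0,1)$. Every continuous function from $[0,1]^k$ to $[0,1]$ is a uniform limit of expressions formed from $c_0$ and the coordinates by the operations $yy'$ and $1-y$.

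*Proof of Theorem 2:* More generally, we construct a *module* for any continuous $f:[0,1]^k\to[0,1]^l$. Attach a triangle $a_i,b_i,c_i$ to each input terminal $w_i$. Add one more triangle, with index 0, for which $w_0$ is the constant 1. Extend $\psi^{-1}$ to a continuous map $\chi:[0,1]\to[0,1]$. By Lemma 4, applied with the constant $\psi(1)$, each component of $f(\chi(c_1),\dots,\chi(c_k))$ is within $\varepsilon/2$ of an expression in $c_0=\psi(1)$ and $c_1,\dots,c_k$.

Represent these expressions by an acyclic circuit of COPY, NOT, and AND vertices with sources $c_0,\dots,c_k$. By inserting COPY vertices, we can arrange the following:

- Each source and each AND vertex has at most one successor, and each other vertex has at most two.
- The two predecessors of an AND vertex are distinct.
- The outputs are distinct COPY vertices without successors. These are the output terminals.

For a gate $v$ with predecessor $y$, or predecessors $y,y'$, let $\Lambda_v$ be $2y-1$, $1-2y$, or $2y+2y'-3$, according as $v$ is COPY, NOT, or AND. Let $d(v)$ be the length of the longest path from a source to $v$, let $D=\max d(v)$, and put $F=5^{D+1}$. Define

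$$H=\sum_{i=0}^k\big[Fc_i(2a_i+2b_i-3)-3Fa_ib_i+a_i(w_i-1)\big]+\sum_v5^{D+1-d(v)}\,v\,\Lambda_v.\tag{14}$$

The module contributes the factor $2^{\beta H}\prod_i8^{-a_i-b_i}$ to the field.

We allow modules to be joined at terminals, using a common integer $\beta$, provided that each terminal is an output exactly once and an input at most once. The result is an Ising field of degree at most three.

Let $\beta\to\infty$. Given its neighbors, a vertex takes label 1 with limiting probability one if its coefficient in the sum of the functions (14) is positive, and zero if it is negative.

At a gate $v$, its own term contributes an odd multiple of $5^{D+1-d(v)}$ to this coefficient. Its successors contribute at most $4\cdot5^{D-d(v)}$ in absolute value. An output has no successors, and receives at most 1 from an attached triangle. In every case the sign is that of $\Lambda_v$. The limiting update is therefore $y$, $1-y$, or $yy'$, regardless of the other neighbors. The same argument applies to $c_i$, viewed as an AND vertex of depth zero.

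The coefficients of $a_i$ and $b_i$ are

$$2Fc_i-3Fb_i+w_i-1\qquad\text{and}\qquad 2Fc_i-3Fa_i.$$

When one of these vanishes, the remaining factor gives label 1 the probability $1/9$. Inspection of the signs now gives exactly (13).

A *pass* through the module sweeps each triangle a fixed number of times and then updates the gates in order of depth. By Lemma 3, enough sweeps make the limiting pass compute $f(w)$ to within $3\varepsilon/4$, from any initial state. A pass has finitely many updates, each with Lipschitz constant at most 3, and their coefficients converge as $\beta\to\infty$. Its error is thus at most $\varepsilon$ for all large $\beta$, however the modules are joined.

To obtain the theorem, take $l=k$ and identify each output terminal with the corresponding input terminal. ∎

*Corollary 3:* There is an Ising field of degree at most three for which no continuous function of the estimates decreases strictly under every single-vertex update that changes them.

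*Proof:* Apply Theorem 2 with $k=1$ and $\varepsilon=1/4$, taking $f=1$ on $[0,1/3]$ and $f=0$ on $[2/3,1]$. If such a function existed, start at its minimum over the compact set where $w\le1/3$. One pass leaves this set. A second returns to it with a smaller value, which is a contradiction. ∎

Theorem 2 uses a particular order of updates. Fixed points do not depend on the order, and the next result applies to any method of finding them.

*Theorem 3:* There are $\varepsilon>0$ and a finite set $\Theta$ of integer multiples of $\log2$ for which the following problem is PPAD-complete. Given an Ising field $P$ of degree at most three, with all parameters in $\Theta$, find $p$ such that $\|T_Pp-p\|\le\varepsilon$.

*Proof:* The operator is a Lipschitz self-map of a cube, computable in polynomial time, so the problem is in PPAD [16].

For hardness we use the Pure-Circuit problem of Deligkas, Fearnley, Hollender, and Melissourgos [17, Corollary 2.3]. Each node of an instance is an output of exactly one gate and an input of exactly one gate, and the nodes of a gate are distinct. It is PPAD-complete to assign values in $\{0,1,\bot\}$ to the nodes subject to the following constraints:

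- A NOT gate complements an input that lies in $\{0,1\}$.
- A NOR gate gives 1 if both inputs are 0, and gives 0 if either input is 1.
- A PURIFY gate has one input and two outputs, at least one of which lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Read an estimate as 0 if it is at most $1/4$, as 1 if it is at least $3/4$, and as $\bot$ otherwise. Let $\rho_1$ and $\rho_2$ be the continuous functions that rise linearly from 0 to 1 on $[1/4,1/2]$ and $[1/2,3/4]$, respectively, and are constant on either side. Represent the three gates by

$$1-\rho_1(w),\qquad(1-\rho_1(w))(1-\rho_1(w')),\qquad(\rho_1(w),\rho_2(w)).$$

Any outputs within $1/4$ of these values satisfy the gate constraints.

Fix three modules that compute these functions to within $1/8$, with a common $\beta$, and join copies of them as the instance prescribes. The resulting field has linear size, and its parameters lie in a fixed finite set. Let $s$ bound the number of updates in a pass, and put $\varepsilon=3^{-s}/8$.

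Suppose that $\|T_Pp-p\|\le\varepsilon$. An update takes a vector within $e$ of $p$ to one within $3e+\varepsilon$ of $p$. A pass through any one module, started at $p$, therefore moves it by at most $3^s\varepsilon=1/8$. Hence the outputs of that module in $p$ are already within $1/4$ of the required values. The terminal estimates solve the instance. ∎

For the same fields and tolerance, belief propagation fixed points can be approximated in polynomial time [6]. The bound on the degree cannot be lowered unless PPAD problems are solvable in polynomial time. At degree two, rounding an exact fixed point to a grid of mesh $\varepsilon/3$ gives a solution, and a grid solution can be found by dynamic programming along paths and cycles.

## V. Conclusion

We have shown that, when sublabels are allowed, consistency of the local characteristics excludes no positive multilinear relaxation on a connected graph with at least three vertices. With two labels and degree three, MER already lacks a general free energy, and its approximate fixed points are PPAD-hard to find. Both results exploit the independence assumption in (1). In Section III it removes coincidences that should occur, and in Section IV it creates coincidences that should not.

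The fields used here are specially designed, and have many sublabels or large couplings. They do not conflict with the weak-coupling optimality proved in [1], or with the good behavior on random instances reported in [3]. They show that a general guarantee for MER must use more than the existence of a joint distribution.

Two questions remain. The first is to determine the best exponent between (12) and Theorem 1(a). The second concerns the minimum discrimination information relaxation suggested at the end of [1]. That method retains the prior correlations among neighbors, so the present arguments do not apply to it, and we do not know whether it is also universal.

## Appendix A
## Proof of Lemma 1

Fix a channel $g$ with center $n$, and let $\sigma$ add the same element of $\mathbb Z_L$ to all of its digits. This permutes the refined labels at each vertex and preserves both $P^*$ and the likelihoods. Hence $T^*\sigma=\sigma T^*$.

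A vertex carries at most one digit of each channel. The vectors fixed by all such shifts are therefore exactly the balanced ones, and so $T^*(q^+)$ is balanced. Under $q^+$ the digits of the neighbors are independent and uniform, and independent of $Z$. By (7), summing $T^*(q^+)$ over sublabels gives $T_{\hat A}q$. This proves (3).

For (4), fix $g$ and $\sigma$ and put

$$\delta(v)=\|p(v)-(\sigma p)(v)\|_1,\qquad\delta'(v)=\|(T^*p)(v)-(T^*\sigma p)(v)\|_1.$$

Thus $\delta'$ is the value of $\delta$ after one iteration. Both vanish outside $\{n\}\cup B(n)$. The update at $n$ applies a stochastic matrix to the product of the neighboring vectors, so

$$\delta'(n)\le\sum_{m\in B(n)}\delta(m).\tag{15}$$

Next let $m\in B(n)$. Among the digits of $g$ held by other vertices, only $u(g)$ occurs in the local characteristic at $m$. Since (5) sums to one over $u(g,m)$, the conditional law of all the other coordinates at $m$ does not depend on $u(g)$. The two terms of (5) then split the local characteristic into two nonnegative kernels. The first does not depend on $u(g)$, and so acts identically on $p$ and $\sigma p$. The second has total mass at most $1/(4M)$ for every input. Therefore

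$$\delta'(m)\le\frac{\delta(n)}{4M}.\tag{16}$$

By (15) and (16), the quantity

$$\Psi=\max\Big\{\delta(n),\ 2M\max_{m\in B(n)}\delta(m)\Big\}$$

is at least halved by each iteration. Initially it is at most $4M$.

Finally, $(\bar p)^+(v)$ is the average of the images of $p(v)$ under products of shifts, with one shift for each digit at $v$. Shifts are isometries. If $v$ carries $d$ digits, the triangle inequality gives

$$\|p_t(v)-(\bar p_t)^+(v)\|_1\le4Md\,2^{-t},$$

which proves (4).

Suppose instead that a single $p(v)$ is replaced by $(1-\mu)p(v)+\mu(T^*p)(v)$, with a fixed $\mu\in(0,1]$. Its term in $\Psi$ becomes at most $(1-\mu/2)\Psi$, and the other terms are unchanged. Thus $\Psi\to0$ whenever every vertex is updated infinitely often. ∎

## Appendix B
## Proof of Lemma 4

Let $\mathcal F$ be the set of uniform limits of the expressions. It is closed under both operations. It contains all constants in $[0,1]$, because the numbers $(1-c_0^m)^n$ are dense there.

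Let $0\le a<t<b\le1$ and $n=\lfloor t^{-m}\rfloor$. As $m\to\infty$, the function $(1-y^m)^n$ tends uniformly to 1 on $[0,a]$ and to 0 on $[b,1]$. Products of these functions and their complements give members of $\mathcal F$ arbitrarily close to 1 on a given closed box, and to 0 outside a given neighborhood of it. Given two disjoint compact sets, cover the first by finitely many closed boxes that miss the second. Combining the corresponding functions $\zeta_i$ as $1-\prod_i(1-\zeta_i)$ gives a member of $\mathcal F$ arbitrarily close to 1 on the first set and to 0 on the second.

Now let $f$ be continuous and fix $r$. For $i=1,\dots,r$, choose $\varphi_i\in\mathcal F$ within $r^{-2}$ of 1 where $f\le(i-1)/r$, and within $r^{-2}$ of 0 where $f\ge i/r$. At a point where $(j-1)/r\le f\le j/r$, the product $\prod_i(1-\varphi_i/i)$ is within $1/r$ of

$$\Big(1-\frac{\varphi_j}{j}\Big)\prod_{i=j+1}^r\frac{i-1}{i}=\frac{j-\varphi_j}{r}.$$

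This product belongs to $\mathcal F$ and is within $2/r$ of $f$ everywhere. ∎
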